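# Energy-Optimal Synthetic Data Allocation for Federated Learning: Hidden Convexity and the Price of Class Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**—Devices in federated learning (FL) can spend energy on synthetic samples to reduce data heterogeneity. The FedDPQ framework fills each device's rare classes up to a device-specific level, and tunes these levels together with pruning, quantization, and transmission power by black-box search. We ask whether this design problem is inherently hard, and find that the hardness comes from the class-balancing rule. Under that rule, even feasibility is NP-hard. If devices may choose which classes to generate, the least total heterogeneity is a convex function of the dataset sizes. The joint energy problem can then be solved to any relative accuracy with polynomially many convex programs. This convexity has a sharp threshold: when gradient deviations are raised to the power $r$, allocation is convex for $r\ge3/2$ and NP-hard for $1\le r<3/2$. Finally, for Euclidean label heterogeneity and globally balanced data with $C$ classes, the worst-case energy penalty of class balancing is exactly a factor $C$.

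## I. Introduction

Non-i.i.d. local data slow down FL and increase the energy that edge devices spend on training. A pre-trained generative model can make the local datasets more alike, but generation also consumes energy. A designer must therefore decide how many samples of each class to generate on each device.

Hou *et al.* [1] place this decision in a joint energy model, FedDPQ, which also covers pruning, quantization, and transmission outages. Each device raises its rare classes to a fraction of its largest class. The resulting problem is non-convex, and it is treated by Bayesian optimization within block coordinate descent, without an optimality guarantee.

There is a good reason to expect difficulty. A synthetic sample changes the local distribution, the aggregation weights, and the global distribution against which every other device is compared. Class balancing seems to help, because it leaves only one augmentation variable per device. This raises the question studied here: *does class balancing make the design easier, and how much energy does it give away?*

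We obtain the following answers.

- **Free allocation is tractable.** Optimizing out the choice of classes leaves a convex function of the dataset sizes. This gives an approximation scheme for the global optimum over augmentation, pruning, integer quantization levels, and power.
- **Tractability has a sharp threshold.** It holds when deviations enter with exponent at least $3/2$, which includes the squared deviations of [1]. Every smaller exponent gives an NP-hard problem, including the average earth mover's distance (EMD).
- **Class balancing is hard and can be wasteful.** Tuning it is NP-hard on the parameter range used in [1]. Even optimal tuning can cost a factor approaching $C$ on globally balanced data, and an unbounded factor otherwise.

Section II reviews earlier work, and Section III gives the model. Section IV derives the energy objective, which Section V minimizes. Section VI contains the hardness and comparison results, and Section VII concludes. Proofs are in the appendices.

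## II. Related Literature

Most allocation schemes fix the class split by a local rule. Li *et al.* [2] choose dataset sizes from a fitted error law, using convex subproblems and a cross-entropy search, and then maximize each device's label entropy. The latter step is water-filling, which is the balancing rule of [1]. Ye *et al.* [3] compare equal, inverse, and water-filling allocations. Lee *et al.* [4] propose an entropy-adaptive rule. They motivate it by diminishing returns for two clients and two classes, and sketch the general case under a surrogate objective. The work in [5] trades augmentation time against training time under a bound on global class imbalance.

The EMD between label distributions was introduced to FL in [6], and [7] uses it for generative augmentation with a fixed uniform reference. The problem of adding artificial samples to one histogram to approach a fixed target was solved by Rebollo-Monedero and Forné [8] in the setting of query privacy. In our problem, the weights and the target both depend on the allocation. We know of no earlier global optimality or hardness result for this coupled problem.

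Our convergence bound is a routine variant of those in [1], [9], [10]. We also use Dinkelbach's parametrization of ratios [11] and standard convex analysis [12]. The contributions of this paper are Theorems 1–5.

## III. System Model

### A. Data Augmentation

There are $U$ devices and $C$ classes. Device $u$ holds $D_{u,c}$ real samples of class $c$, and $D_u=\sum_cD_{u,c}>0$. An *allocation* specifies the number $G_{u,c}\ge0$ of synthetic samples for each device and class. As in [1], these counts are real-valued. Define

$$N_u=D_u+\sum_cG_{u,c},\qquad N=\sum_uN_u,\qquad \tau_u=N_u/N .$$

The *balancing rule* of [1] is

$$G_{u,c}=\max\Big\{\Delta_u\max_{c'}D_{u,c'}-D_{u,c},\ 0\Big\}.\tag{1}$$

As $\Delta_u$ runs over $[\Delta^{\min},\Delta^{\max}]$, the size $N_u$ runs over an interval $[N_u^{\min},N_u^{\max}]$. A *free allocation* is any allocation whose sizes lie in these intervals.

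### B. Data Heterogeneity

Let $a_u(\boldsymbol w)$ be the mean gradient of the real data on device $u$. Let $b_c(\boldsymbol w)$ be the mean gradient of class $c$ under the generator, which all devices share. We model the augmented losses by

$$\nabla F_u=\frac{D_ua_u+\sum_cG_{u,c}b_c}{N_u},\qquad F=\sum_u\tau_uF_u .\tag{2}$$

No assumption is made on the quality of the generator. Differences of gradient fields are measured by $\|f\|_*=\sup_{\boldsymbol w}\|f(\boldsymbol w)\|$, assumed finite, or by any norm of the mixing coefficients that dominates it.

Let $\Sigma$ be the probability simplex in $\mathbb R^C$, and write $b_\pi=\sum_c\pi_cb_c$. For a nonempty polytope $\Pi\subseteq\Sigma$ of acceptable class mixes and $r\ge1$, define

$$\mathcal Z_r=\min_{\pi\in\Pi}\sum_u\tau_u\|\nabla F_u-b_\pi\|_*^r .\tag{3}$$

The minimizing $\pi$ satisfies $\|\nabla F-b_\pi\|_*\le\mathcal Z_r^{1/r}$, so $\Pi$ can be used to limit how far augmentation moves the training objective. Unless stated otherwise, $\Pi=\Sigma$.

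Two special cases need only label counts. Suppose that the data differ only in their label frequencies and that the generator is faithful. Then $\nabla F_u=b_{y_u}$, where $y_{u,c}=(D_{u,c}+G_{u,c})/N_u$.

- In the **$\ell_1$ label model**, the distance in (3) is $\frac12\|y_u-\pi\|_1$. Up to scale, this is the EMD bound for bounded class gradients [6].
- In the **$\ell_2$ label model**, the distance is $\|y_u-\pi\|_2$. This is exact for the loss $\frac12\|\boldsymbol w-\mathbf 1_c\|^2$, where $\mathbf 1_c$ is the $c$-th unit vector.

The heterogeneity term in [1] is $\sum_u\tau_uZ_u^2$, with tight constants $Z_u=\|\nabla F_u-\nabla F\|_*$. It is at least $\mathcal Z_2$ whenever the pooled real gradient is a mixture of the $b_c$. In the $\ell_2$ label model the two are equal, since the best $\pi$ is $\bar y=\sum_u\tau_uy_u$.

### C. Training with Pruning, Quantization, and Outages

In each round, the server draws $S$ devices independently with probabilities $\tau_u$. A drawn device zeroes the fraction $\rho_u$ of smallest weights, computes a mini-batch gradient at the pruned model, and quantizes it with $\delta_u$ bits per entry. The server takes a step of size $\eta$ against the average received gradient.

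Following [1], transmissions fail independently with a common probability $q$. With identically distributed fading $\zeta$, this is equivalent to a common mean signal-to-interference-plus-noise ratio $s$. The transmit powers are $p_u=\omega_us$, where $\omega_u$ accounts for path loss, interference, and noise. The power limits confine $s$ to an interval $[s^{\min},s^{\max}]\subset(0,\infty)$, on which $q$ is decreasing.

As in [1], we condition on at least one success per round. For $K\sim\mathrm{Bin}(S,1-q)$, define $\bar S$ by $1/\bar S=\mathbb E[1/K\mid K\ge1]$. The conditioned binomial family has monotone likelihood ratio, so $\bar S$ is nondecreasing in $s$.

## IV. Convergence Analysis and Problem Formulation

### A. Basic Assumptions

The following constants are taken to be valid for all admissible designs.

**Assumption 1:** Each $\nabla F_u$ is $L$-Lipschitz, and $F(\boldsymbol w^0)-\inf F\le F_0$ with $F_0>0$.

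**Assumption 2:** Mini-batch gradients are unbiased with variance at most $\sigma^2$. Quantization is unbiased with mean squared error at most $\nu_u(\delta_u)$. Different draws use independent randomness.

**Assumption 3:** The iterates satisfy $\mathbb E\|\boldsymbol w^t\|^2\le\Gamma^2$.

### B. Convergence Analysis

**Lemma 1:** If $0<\eta\le1/L$, then after $\Omega$ rounds

$$\frac1\Omega\sum_{t=1}^{\Omega}\mathbb E\|\nabla F(\boldsymbol w^{t-1})\|^2\le\frac A\Omega+\sum_u\tau_u\varphi_u+\kappa\mathcal Z_2,\tag{4}$$

where $A=2F_0/\eta$, $\kappa=2\eta L/\bar S$, and

$$\varphi_u=(1+\kappa)L^2\Gamma^2\rho_u+\frac\kappa2\big(\sigma^2+\nu_u(\delta_u)\big).$$

*Proof:* The proof is in Appendix A. ∎

This bound has the form of [1, Corollary 1], with different numerical constants and with heterogeneity measured by (3). Jensen's inequality also replaces the product $(\sum_u\tau_u^2)(\sum_u\rho_u)$ found there by $\sum_u\tau_u\rho_u$.

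### C. Energy Consumption and Problem Formulation

Generating a sample on device $u$ costs $e_u\ge0$. Following [1], a round on that device costs

$$E_u=E_u^{\rm tr}(1-\rho_u)+\frac{\omega_us\,(V\delta_u+o)}{B_u\,\mathbb E\log_2(1+s\zeta)} .\tag{5}$$

Here $E_u^{\rm tr}$ is the unpruned training energy, $V$ the model dimension, $o$ the number of overhead bits, and $B_u$ the bandwidth. Choosing $\Omega$ so that the bound (4) equals a target $\varepsilon$ gives the total energy

$$\mathcal H=\frac{A\sum_u\tau_uE_u}{\varepsilon-\sum_u\tau_u\varphi_u-\kappa\mathcal Z_2}+\sum_ue_u(N_u-D_u).\tag{6}$$

We set $\mathcal H=\infty$ if the denominator is not positive, and we call the first term the *training energy*.

We minimize $\mathcal H$ over the allocation, $\rho_u\in[\rho^{\min},\rho^{\max}]$, integers $\delta_u\in[\delta^{\min},\delta^{\max}]$, and $s$. Problem $\mathcal P_{\rm bal}$ imposes the balancing rule (1), as in [1]. Problem $\mathcal P_{\rm free}$ admits all free allocations. Their optimal values satisfy $\mathcal H^*_{\rm free}\le\mathcal H^*_{\rm bal}$.

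## V. Algorithm Design

### A. Problem Reformulation

The total heterogeneity $N\mathcal Z_2$ is not convex in the counts $G_{u,c}$. For two devices in the $\ell_2$ label model, it equals $\frac{N_1N_2}{N_1+N_2}\|y_1-y_2\|^2$, which is strictly concave in $N_1$ for fixed $y_1\ne y_2$.

We therefore optimize out the class choices. For $n\ge D_u$ and $\pi\in\Sigma$, let

$$\psi_u(n,\pi)=\min_{g\in\Sigma}\ n^{1-r}\big\|D_ua_u+(n-D_u)b_g-nb_\pi\big\|_*^r .\tag{7}$$

The least value of $N\mathcal Z_r$ among allocations with sizes $\boldsymbol N=(N_1,\dots,N_U)$ is

$$W_r(\boldsymbol N)=\min_{\pi\in\Pi}\sum_u\psi_u(N_u,\pi).\tag{8}$$

**Theorem 1:** Let $r\ge3/2$. For arbitrary $a_u$, $b_c$, and norm $\|\cdot\|_*$, each $\psi_u$ is jointly convex in $(n,\pi)$ and nonincreasing in $n$. Consequently, $W_r$ is convex and nonincreasing in every coordinate.

*Proof:* The proof is in Appendix B. ∎

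This yields diminishing returns for any number of devices and classes.

**Corollary 1:** For $r\ge3/2$ and without per-device limits, the least attainable $\mathcal Z_r$ is a convex, nonincreasing function of the total number of synthetic samples.

*Proof:* The function $\min\{W_r(\boldsymbol N):\sum_uN_u=N\}$ is nonnegative, convex, and nonincreasing in $N$. So is $1/N$, and therefore so is their product. ∎

For $r=2$ in either label model, monotonicity of $\psi_u$ gives

$$\psi_u(n,\pi)=\min\Big\{\frac{\|y-\pi\|^2}{t}:\ y\in\Sigma,\ \ t\ge\frac1n,\ \ y_c\ge tD_{u,c}\ \ \forall c\Big\},\tag{9}$$

where $\|\cdot\|$ is the norm of the model. Thus $W_2$ has a second-order cone representation with $O(UC)$ variables.

In the $\ell_2$ label model, the optimal $y_u$ is the projection of $\bar y$ onto $\{y\in\Sigma:y_c\ge D_{u,c}/N_u\ \forall c\}$. Hence

$$y_{u,c}=\max\{D_{u,c}/N_u,\ \bar y_c-\theta_u\}\tag{10}$$

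for a normalizing constant $\theta_u$. The optimal fill level follows the pooled label distribution, whereas the level in (1) is flat.

### B. Joint Optimization

Fix $s$ and a bound $T$ on the training energy. Each device chooses its compression by solving

$$\lambda_u=\min_{\rho_u,\delta_u}\Big\{\frac{AE_u}{T}+\varphi_u\Big\}-\varepsilon .\tag{11}$$

This choice does not depend on the allocation. The expression is affine in $\rho_u$, so it suffices to test $\rho^{\min}$ and $\rho^{\max}$ for each bit width. The allocation then solves

$$\begin{aligned}\min_{\boldsymbol N}\quad&\sum_ue_u(N_u-D_u)\\ \text{s.t.}\quad&\sum_u\lambda_uN_u+\kappa W_2(\boldsymbol N)\le0,\qquad N_u^{\min}\le N_u\le N_u^{\max},\end{aligned}\tag{12}$$

which is convex by Theorem 1. The class counts are recovered from the minimizers in (7) and (8).

Only the two scalars $T$ and $s$ remain. Let $E_{\min}>0$ be the least admissible value of any $E_u$. Then $T_0=AE_{\min}/\varepsilon$ is a lower bound on the training energy.

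**Algorithm 1** (accuracy $\xi\in(0,1)$)

1. Set $T\leftarrow T_0$ and $\widehat{\mathcal H}\leftarrow\infty$.
2. For each $s=s^{\max}(1+\xi)^{-i}\ge s^{\min}$, $i=0,1,\dots$, solve (11) and (12). If $T$ plus the value of (12) is below $\widehat{\mathcal H}$, store the design and set $\widehat{\mathcal H}$ to this sum.
3. Set $T\leftarrow(1+\xi)T$. If $T<\widehat{\mathcal H}$, return to Step 2. Otherwise output the stored design.

**Theorem 2:** If $\mathcal H^*_{\rm free}<\infty$, Algorithm 1 returns a design with $\mathcal H\le(1+\xi)^2\mathcal H^*_{\rm free}$. The number of convex programs that it solves is

$$O\Big(\xi^{-2}\log\frac{2s^{\max}}{s^{\min}}\,\log\frac{2\mathcal H^*_{\rm free}}{T_0}\Big).$$

*Proof:* The proof is in Appendix C, which also treats inexact solvers. ∎

## VI. Hardness Results and Performance Comparison

### A. The Exponent 3/2 Is Sharp

The constraint in (12) combines heterogeneity with a price per sample. For a general exponent and given prices $\lambda_u$, consider

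$$\mathcal A_r:\qquad\min_{N_u^{\min}\le N_u\le N_u^{\max}}\ \sum_u\lambda_uN_u+W_r(\boldsymbol N).$$

For $r\ge3/2$, this is a convex program in $(\boldsymbol N,\pi)$. In both label models $\psi_u$ is efficiently computable, so the ellipsoid method [13] solves $\mathcal A_r$ to any prescribed accuracy in polynomial time.

**Theorem 3:** Fix a rational $r\in[1,3/2)$. In the $\ell_1$ label model, it is NP-hard to compute the value of $\mathcal A_r$ to within an inverse-polynomial additive error. This holds with two real samples per device and $\Pi=\{\pi\in\Sigma:\pi_c\le1/k\ \forall c\}$, where $k$ is part of the input.

*Proof:* The proof is in Appendix D. ∎

### B. Tuning the Balancing Rule Is NP-Hard

**Theorem 4:** In the $\ell_2$ label model, it is NP-hard to decide whether some $\boldsymbol\Delta\in[0.1,0.4]^U$ in (1) achieves $\mathcal Z_2<z$ for a given $z$. This holds with polynomially bounded integer counts and an inverse-polynomial gap. Consequently, it is NP-hard to decide whether $\mathcal H^*_{\rm bal}<\infty$.

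*Proof:* The proof is in Appendix E. ∎

The reduction also applies to problem $\mathcal P1$ of [1] with its original bound. Moreover, the hardness does not come from slack in a bound. Take the loss $\frac12\|\boldsymbol w-\mathbf 1_c\|^2$, full local gradients, and no compression. Then $\boldsymbol w^t-\bar y$ equals $(1-\eta)(\boldsymbol w^{t-1}-\bar y)$ plus independent centered noise of variance $\eta^2\mathcal Z_2/\bar S$. Therefore

$$\lim_{t\to\infty}\mathbb E\|\nabla F(\boldsymbol w^t)\|^2=\frac{\eta\,\mathcal Z_2}{(2-\eta)\bar S},$$

and minimizing the true steady-state error under (1) is NP-hard as well.

### C. The Energy Price of Class Balancing

**Theorem 5:** Consider the $\ell_2$ label model with equal generation costs $e_u=e$ and no limit on the amounts generated, so that $\Delta_u\in[0,\infty)$.

1. If $\sum_uD_{u,c}$ is the same for every class, then $\mathcal H^*_{\rm bal}\le C\,\mathcal H^*_{\rm free}$. For each $C\ge2$, the factor $C$ is best possible.
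2. Without this condition, $\mathcal H^*_{\rm bal}/\mathcal H^*_{\rm free}$ is unbounded, already for $U=2$ and $C=3$.

*Proof:* The proof is in Appendix F. ∎

The extreme ratios are approached when the convergence target is tight and generation dominates the energy budget.

## VII. Conclusion

The computational difficulty of the FedDPQ design comes from its class-balancing rule. With a free choice of classes, the problem reduces to convex programs indexed by two scalars, and its optimum can be much smaller. The underlying convexity extends to heterogeneity exponents down to $3/2$ and no further.

These results concern the analytical model (2)–(6), and we report no experiments. Natural next steps are to treat integer sample counts and device-specific generators, and to decide whether Theorem 3 persists for $\Pi=\Sigma$.

## Appendix A: Proof of Lemma 1

Condition on the current model $\boldsymbol w$, and let $\widetilde{\boldsymbol w}_u$ be its pruned version on device $u$. Magnitude pruning gives $\|\boldsymbol w-\widetilde{\boldsymbol w}_u\|^2\le\rho_u\|\boldsymbol w\|^2$. Put $P=L^2\|\boldsymbol w\|^2\sum_u\tau_u\rho_u$.

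Given $K$, the received gradients are i.i.d. with mean $\bar g=\sum_u\tau_u\nabla F_u(\widetilde{\boldsymbol w}_u)$. By Jensen's inequality, $\|\bar g-\nabla F(\boldsymbol w)\|^2\le P$. Their variance $v$ is at most their second moment about $b_\pi(\boldsymbol w)$, where $\pi$ attains (3). Hence

$$v\le\sigma^2+\sum_u\tau_u\nu_u(\delta_u)+2P+2\mathcal Z_2 .$$

The averaged gradient has variance $v/\bar S$. Smoothness and $\eta L\le1$ give, for the next iterate $\boldsymbol w^+$,

$$\begin{aligned}\mathbb EF(\boldsymbol w^+)&\le F(\boldsymbol w)-\eta\langle\nabla F(\boldsymbol w),\bar g\rangle+\frac{L\eta^2}2\Big(\|\bar g\|^2+\frac v{\bar S}\Big)\\&\le F(\boldsymbol w)-\frac\eta2\|\nabla F(\boldsymbol w)\|^2+\frac\eta2\Big(P+\frac\kappa2v\Big).\end{aligned}$$

Take expectations, apply Assumption 3, sum over the rounds, and divide by $\eta\Omega/2$. ∎

## Appendix B: Proof of Theorem 1

*1) A scalar function.* For $\alpha\in\mathbb R$, $n>0$, and $x\ge0$, define

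$$h_\alpha(n,x)=n^{1-r}(\alpha-nx)_+^r .$$

This function is nonincreasing in $n$, and it vanishes if $\alpha\le0$. Let $\alpha>0$ and $r>1$, and put $t=nx/\alpha$ and $z=\alpha/n-x$. Where $t<1$, we have $h_\alpha=nz^r$ and

$$\partial_{nn}h_\alpha=r(r-1)\frac{\alpha^2}{n^3}z^{r-2},\qquad\partial_{xx}h_\alpha=r(r-1)nz^{r-2},\qquad\partial_{nx}h_\alpha=r\frac\alpha n(r-2+t)z^{r-2}.$$

It follows that

$$\det\nabla^2h_\alpha=\frac{r^2\alpha^2}{n^2}\,z^{2r-4}\,(1-t)(2r-3+t).\tag{B.1}$$

Since $t\ge0$, the Hessian is positive semidefinite for $r\ge3/2$.

Where $t\ge1$, the function is zero. A nondegenerate line segment meets the hyperbola $nx=\alpha$ at most twice. Along such a segment, $h_\alpha$ is continuously differentiable and convex on each piece, and hence convex. Thus $h_\alpha$ is convex on its whole domain.

*2) Dual representation.* The coefficients inside the norm in (7) sum to zero. After subtracting $b_1$ from every field, we may regard the $a_u$ and $b_c$ as points of a finite-dimensional normed space. For a linear functional $\phi$ in the dual unit ball, put

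$$m_\phi=\min_c\phi(b_c),\qquad\alpha_\phi=D_u\big(\phi(a_u)-m_\phi\big),\qquad x_\phi(\pi)=\phi(b_\pi)-m_\phi .$$

The function $x_\phi$ is affine and nonnegative on $\Sigma$. Since $n\ge D_u$, the minimax theorem gives

$$\begin{aligned}\min_{g\in\Sigma}\|D_ua_u+(n-D_u)b_g-nb_\pi\|_*&=\max_\phi\big[D_u\phi(a_u)+(n-D_u)m_\phi-n\phi(b_\pi)\big]\\&=\max_\phi\big[\alpha_\phi-nx_\phi(\pi)\big].\end{aligned}$$

Therefore $\psi_u(n,\pi)=\max_\phi h_{\alpha_\phi}(n,x_\phi(\pi))$. By Step 1, this is a maximum of convex functions that are nonincreasing in $n$. Summing over $u$ and minimizing over the convex set $\Pi$ preserves both properties. ∎

## Appendix C: Proof of Theorem 2

Since $AE_u>0$, a design has training energy at most $T$ if and only if

$$\sum_uN_u\Big(\frac{AE_u}T+\varphi_u-\varepsilon\Big)+\kappa N\mathcal Z_2\le0 .\tag{C.1}$$

Fix $T$, $s$, and $\boldsymbol N$. Minimizing the left side over the compression parameters and class choices gives the left side of the constraint in (12). Thus the value of (12) is exactly the least generation energy among designs with this $s$ and training energy at most $T$.

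An optimal design exists because $\mathcal H$ is lower semicontinuous on a compact set. Let its training energy be $T^*\ge T_0$ and its generation energy be $B^*$.

Round its value of $s$ up to the grid. By (5), each $E_u$ grows by at most a factor $1+\xi$, while $\kappa$ and $\varphi_u$ do not grow. The training energy is now at most $(1+\xi)T^*$. The grid contains a value

$$T'\in\big[(1+\xi)T^*,\ (1+\xi)^2T^*\big],$$

and at this grid point (12) has value at most $B^*$.

If the algorithm processes $T'$, then $\widehat{\mathcal H}\le T'+B^*$. If it stops earlier, then $\widehat{\mathcal H}\le T'$. In either case, the stored design satisfies

$$\mathcal H\le\widehat{\mathcal H}\le(1+\xi)^2\mathcal H^*_{\rm free}.$$

No value of $T$ above this bound is processed. Multiplying the sizes of the two grids gives the stated count.

Finally, suppose that a solver violates (C.1) by at most $\xi'AE_{\min}\sum_uD_u/T$, with $\xi'<1$, and misses the optimal value by at most $\xi'T_0$. Its design has training energy at most $T/(1-\xi')$, and its excess generation energy is at most $\xi'\mathcal H^*_{\rm free}$. Such inexact solutions therefore cost only a further factor $1+O(\xi')$ as $\xi'\to0$. ∎

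## Appendix D: Proof of Theorem 3

Independent set is NP-hard on cubic graphs [14, GT20]. By complementation, it is NP-hard to decide whether a regular graph has a clique of size $k$. We may assume that $k\ge4$ and that $k$ exceeds any fixed constant.

Take a $d$-regular graph with edge set $\mathcal E$. Create one class per vertex and one device per edge. The device for $\{i,j\}$ holds one sample of class $i$ and one of class $j$. Its size lies in $[2,4]$, and its price $\lambda$ is chosen below.

*1) The cost of one device.* Let $n\in[2,4]$ and $\pi\in\Pi$, so that $\pi_i,\pi_j\le1/n$. Every attainable label distribution $y$ satisfies

$$\tfrac12\|y-\pi\|_1=\sum_c(y_c-\pi_c)_+\ge2/n-\pi_i-\pi_j .$$

Equality is attainable, because the synthetic mass $1-2/n$ fits under $\pi$ on the other classes. Hence $\psi_u(n,\pi)=h_2(n,\pi_i+\pi_j)$, and the value of $\mathcal A_r$ is

$$\min_{\pi\in\Pi}\sum_{\{i,j\}\in\mathcal E}\chi(\pi_i+\pi_j),\qquad\chi(x)=\min_{2\le n\le4}\big\{h_2(n,x)+\lambda n\big\}.\tag{D.1}$$

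*2) Concavity.* Put $\theta=\chi(2/k)-2\chi(1/k)+\chi(0)$. We show that $\chi$ is concave on $[0,2/k]$ and that $\theta\le-c_r/k^2$ for a constant $c_r>0$.

For $r=1$, take $\lambda=1/k$. Then $\chi(x)=2+\min_{2\le n\le4}n(1/k-x)$ is concave, and $\theta=-2/k$.

For $1<r<3/2$, take $\lambda=(r-1)/2$. For $x<1/2$, the function minimized over $n$ has positive second derivative. At $x=0$, its minimizer is $2^{1+1/r}\in(2,4)$. By the implicit function theorem, $\chi$ is smooth near $0$, with

$$\chi''=\frac{\det\nabla^2h_2}{\partial_{nn}h_2}$$

evaluated at the minimizer. By (B.1), $\chi''(0)<0$. Thus $\chi''\le-c_r$ on $[0,2/k]$ for all sufficiently large $k$, which proves both claims.

*3) Reduction.* The concave objective in (D.1) attains its minimum at a vertex of $\Pi$. Each vertex is uniform on a set $\mathcal I$ of $k$ classes. If $\mathcal I$ spans $\operatorname{in}(\mathcal I)$ edges, then $dk-2\operatorname{in}(\mathcal I)$ edges have exactly one end in $\mathcal I$. The objective is therefore

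$$|\mathcal E|\chi(0)+dk\big(\chi(1/k)-\chi(0)\big)+\theta\operatorname{in}(\mathcal I).$$

The three values of $\chi$ can be computed to any required precision by scalar convex minimization. An estimate of (D.1) within $c_r/(3k^2)$ thus determines the integer $\max_{\mathcal I}\operatorname{in}(\mathcal I)$. This integer equals $\binom k2$ exactly when a $k$-clique exists. ∎

## Appendix E: Proof of Theorem 4

We reduce from unweighted maximum cut [14, ND16] on a graph with vertices $1,\dots,n$, where $n\ge2$. Set

$$m=4n,\qquad J=m^2-6,\qquad\Lambda=4J-5,\qquad X=(2J+5)^2,\qquad\gamma=\Lambda/X .$$

Since $J\ge58$, we have

$$\frac1\gamma=m^2+\frac14+\frac{225}{4\Lambda}\in\Big(m^2,\ m^2+\frac12\Big).$$

Hence $\theta:=1-\gamma m^2$ lies in $(0,1/(2m^2))$.

*1) Construction.* The devices are $0,\dots,n$ and the classes are $0,\dots,J$. Let $M=96(n+1)^2X^3$. Device $u$ holds $5M/2$ samples of class $0$ and $M+d_{u,c}$ samples of each class $c\ge1$.

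For a vertex $u$, the vector $d_u\in\mathbb R^J$ has the following nonzero entries:

- the value $-2$ on one private *gate* class;
- the value $-1$ on $m-2$ further classes. One of these is shared with each non-neighbor of $u$, and the rest are private. One private class among them is designated the *release* class.

Fewer than $4n^2$ classes are used, so a spare class remains. We have $\mathbf 1^\top d_u=-m$ and $\|d_u\|^2=m+2$. For distinct vertices, $\langle d_u,d_{u'}\rangle$ is $0$ if they are adjacent and $1$ otherwise.

Let $\mu_u=n(m+1)+\deg u\le n(m+2)$. Define $\ell\in\mathbb R^J$ to be $\Lambda$ on every gate, $\mu_u-2\Lambda$ on the release class of $u$, and $0$ elsewhere.

On the used classes, set $d_{0,c}=\Lambda-\ell_c/2\in[0,2\Lambda]$. These entries sum to at most $8n^2\Lambda<X$. Put the remainder on a spare class and set all other entries to zero, so that $d_0\ge0$ and $\mathbf 1^\top d_0=X$. On the used classes, we then have

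$$\ell=-2\big(d_0-\gamma(\mathbf 1^\top d_0)\mathbf 1\big).\tag{E.1}$$

All counts are polynomially bounded multiples of $1/2$. Doubling them makes them integers without changing $\mathcal Z_2$.

Class $0$ is the largest class on every device, so the fill level in (1) ranges over $[M/4,M]$. Write it as $M+t_u$. We may assume $t_u\in[-2,0]$, since lower levels generate nothing. After augmentation, the offsets from $M$ are $x_u=\max\{d_u,t_u\}$, entrywise. In particular, $x_0=d_0$.

*2) A quadratic approximation.* Put

$$N^\circ=M\big(J+\tfrac52\big),\qquad\beta=\frac{(5/2,1,\dots,1)}{J+5/2},\qquad Q(x)=\|x\|^2-\gamma(\mathbf 1^\top x)^2 .$$

Direct expansion gives $Q(x)=\|(0,x)-(\mathbf 1^\top x)\beta\|^2$, so $0\le Q(x)\le\|x\|^2$. Since $N_u(y_u-\beta)=(0,x_u)-(\mathbf 1^\top x_u)\beta$, we obtain

$$\mathcal Z_2=\sum_{u=0}^n\frac{Q(x_u)}{NN_u}-\frac{Q\big(\sum_{u=0}^nx_u\big)}{N^2}.$$

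Define $\Phi=(n+1)\sum_{u=0}^nQ(x_u)-Q\big(\sum_{u=0}^nx_u\big)$.

Because $\|x_u\|_1\le X$, the ratios $N_u/N^\circ$ and $N/((n+1)N^\circ)$ are within $X/N^\circ\le1/2$ of $1$. The reciprocal of a product of two such ratios is within $6X/N^\circ$ of $1$. Each of the two terms of $\Phi$ is at most $(n+1)^2X^2$ in absolute value. Hence

$$\Big|\big((n+1)N^\circ\big)^2\mathcal Z_2-\Phi\Big|\le\frac{12(n+1)^2X^3}{N^\circ}\le\frac18 .\tag{E.2}$$

*3) The optimal levels are binary.* By (E.1),

$$\Phi=nQ(d_0)+\Phi_1+\sum_{u=1}^n\langle\ell,x_u\rangle,\qquad\Phi_1=(n+1)\sum_{u=1}^nQ(x_u)-Q\Big(\sum_{u=1}^nx_u\Big).$$

For $u\ge1$, both $\|x_u\|^2$ and $\|\partial x_u/\partial t_u\|^2$ are at most $m+2$. The Cauchy–Schwarz inequality gives $|\partial\Phi_1/\partial t_u|\le(4n+2)(m+2)$.

The term $\langle\ell,x_u\rangle$ has slope $\Lambda$ on $(-2,-1)$ and slope $\mu_u-\Lambda$ on $(-1,0)$. Moreover,

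$$\Lambda=64n^2-29>(5n+2)(m+2).$$

Thus $\Phi$ increases in $t_u$ on the first interval and decreases on the second, whatever the other levels are. Its minimum has $t_u\in\{-2,0\}$ for every vertex $u$.

*4) Evaluation.* Let $\mathcal I=\{u\ge1:t_u=-2\}$. Then $x_u=d_u$ on $\mathcal I$, and $x_u=0$ at the other vertices. The inner products from Step 1 give

$$\Phi_1=n(m+1)|\mathcal I|+2\operatorname{in}(\mathcal I)+\theta|\mathcal I|(n+1-|\mathcal I|).$$

Also, $\langle\ell,d_u\rangle=-\mu_u$ and $\sum_{u\in\mathcal I}\deg u=2\operatorname{in}(\mathcal I)+\operatorname{cut}(\mathcal I)$. Therefore

$$\Phi=nQ(d_0)-\operatorname{cut}(\mathcal I)+\theta|\mathcal I|(n+1-|\mathcal I|).$$

The last term lies in $[0,1/8]$. By (E.2), the minimum of $((n+1)N^\circ)^2\mathcal Z_2$ is within $1/4$ of $nQ(d_0)$ minus the maximum cut. A cut with at least $k$ edges therefore exists if and only if

$$\min_{\boldsymbol\Delta}\mathcal Z_2<z:=\frac{nQ(d_0)-k+1/2}{((n+1)N^\circ)^2},$$

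and the gap is inverse-polynomial.

Finally, give all devices identical hardware and noise parameters, fix $\rho_u=0$, and fix $s$ and a common bit width. Then $\varphi_u=\varphi$ is constant. With $\varepsilon=\varphi+\kappa z$, the energy (6) is finite exactly when $\mathcal Z_2<z$. In this setting the quantity $\Psi$ of [1] is also an increasing affine function of $\mathcal Z_2$, so the same argument applies to it. ∎

## Appendix F: Proof of Theorem 5

*1) Upper bound.* Take any free allocation. Let $G_c=\sum_uG_{u,c}$ and $G^+=\max_cG_c$. Give device $u$ a further $\tau_u(G^+-G_c)$ samples of class $c$, and denote the new sizes by $N_u'$ and $N'$.

The weights $\tau_u$ are unchanged, and every deviation $y_u-\bar y$ is multiplied by $N/N'\le1$. The pooled distribution is now uniform. The number of synthetic samples is $CG^+\le C\sum_cG_c$.

Next, keep these sizes and replace each $y_u$ by the projection of the uniform distribution onto

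$$\{y\in\Sigma:y_c\ge D_{u,c}/N_u'\ \ \forall c\}.$$

This projection has entries $\max\{D_{u,c}/N_u',\theta_u\}$ for a scalar $\theta_u\ge0$, so it obeys (1). No device moves farther from the uniform distribution. Choosing $\pi$ uniform in (3) shows that $\mathcal Z_2$ has not increased.

With the same compression and power settings, the training energy has not increased, and the generation energy has grown by at most a factor $C$.

*2) Two examples.* For the balanced case, take two devices with counts

$$(M+1,M,\dots,M)\qquad\text{and}\qquad(0,1,\dots,1).$$

Adding $1+1/M$ samples of the first class to the second device gives $\mathcal Z_2=0$. Under (1), the first class remains a most frequent class on the first device and a least frequent class on the second. The two distributions can agree only if both are uniform, which takes at least $C$ samples.

For the unbalanced case, take the counts $(M,2M,3M)$ and $(M,2M,3M+1)$. One freely chosen sample gives $\mathcal Z_2=0$. Under (1), the ratios of the third class to the second can agree only if some fill level exceeds $2M$. This takes at least $M$ samples.

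*3) From samples to energy.* Suppose that a free allocation reaches $\mathcal Z_2=0$ with $g$ samples, while balancing needs at least $g'$. Fix $g''\in(0,g')$. The balancing allocations with at most $g''$ samples form a compact set, on which $\mathcal Z_2\ge z$ for some $z>0$.

Fix the other parameters as at the end of Appendix E, with $\varepsilon=\varphi+\kappa z$ and common round energy $E$. Then

$$\mathcal H^*_{\rm bal}\ge eg'',\qquad\mathcal H^*_{\rm free}\le\frac{AE}{\kappa z}+eg .$$

Letting $e\to\infty$ and then $g''\to g'$ shows that the supremum of the ratio is at least $g'/g$. As $M\to\infty$, this tends to $C$ in the first example and to infinity in the second. ∎

## References

[1] X. Hou, J. Wang, F. Guan, J. Du, C. Jiang, and Y. Ren, "Energy-efficient federated learning for edge real-time vision via joint data, computation, and communication design," arXiv:2508.01745, 2025.

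[2] P. Li, H. Zhang, Y. Wu, L. Qian, R. Yu, D. Niyato, and X. Shen, "Filling the missing: Exploring generative AI for enhanced federated learning over heterogeneous mobile edge devices," *IEEE Trans. Mobile Comput.*, vol. 23, no. 10, 2024.

[3] R. Ye *et al.*, "Federated learning empowered by generative content," arXiv:2312.05807, 2023.

[4] S. Lee, S. Park, and J. Lee, "WHERE to generate matters: Budget-aware synthetic augmentation for label skewed federated learning," arXiv:2607.06616, 2026.

[5] A. Nair M, J. Harshan, and A. Datta, "Fast convergence through distributed augmentation for class-imbalanced federated learning," arXiv:2610.05279, 2026.

[6] Y. Zhao *et al.*, "Federated learning with non-IID data," arXiv:1806.00582, 2018.

[7] G. Huang, Q. Wu, J. Li, and X. Chen, "IMFL-AIGC: Incentive mechanism design for federated learning empowered by artificial intelligence generated content," arXiv:2406.08526, 2024.

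[8] D. Rebollo-Monedero and J. Forné, "Optimized query forgery for private information retrieval," *IEEE Trans. Inf. Theory*, vol. 56, no. 9, 2010.

[9] Y. Wang, Y. Xu, Q. Shi, and T.-H. Chang, "Quantized federated learning under transmission delay and outage constraints," *IEEE J. Sel. Areas Commun.*, vol. 40, no. 1, 2022.

[10] T. Lin, S. U. Stich, L. Barba, D. Dmitriev, and M. Jaggi, "Dynamic model pruning with feedback," in *Proc. ICLR*, 2020.

[11] W. Dinkelbach, "On nonlinear fractional programming," *Management Science*, vol. 13, no. 7, 1967.

[12] S. Boyd and L. Vandenberghe, *Convex Optimization*. Cambridge University Press, 2004.

[13] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
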